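# How many controls must be read in rare events? An inverse-square law for power

Claude

*Autonomous unpublished manuscript*

**Abstract.** An independence test that uses all cases and $s$ controls per case loses power of order $1/s$. We show that the loss falls to order $1/s^2$ when $s$ is the expected number of controls read per case and the data decide when to stop. Our sequential test has level $\alpha$ in finite samples. It attains this order for first-order rescaled statistics and for asymptotically normal second-order statistics in high dimension. These power results concern local alternatives, with the number of cases tending to infinity first and $s$ afterwards. In every regular one-parameter family with an unknown control parameter, we prove that no adaptive design does better and that the score version of our test attains the optimal constant. With $R$ batches of controls, the optimal loss in these families has exact order $s^{-(2-2^{1-R})}$. Finally, the upper bound of order $1/s^2$ holds without asymptotics for any statistic of the cases alone whose ideal p-value has a Lipschitz density near $\alpha$.

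## 1. INTRODUCTION

In studies of rare diseases, fraud or default, the $n_1$ *cases* are vastly outnumbered by the $n_0$ *controls*. Retrieving, measuring and processing the controls then accounts for most of the cost of testing whether the features depend on the label.

Huang, Wang and Zhu (2025) showed that the power of their rescaled independence tests (RIT) is governed by $n_1$. They proposed a boosted independence test (BIT), which keeps about $s$ controls per case. For the rescaled Pearson and Kendall statistics, this multiplies the variance by $1+1/s$. The same factor underlies the epidemiological advice to use four or five controls per case (Ury, 1975; Gail et al., 1976). It also appears for nested case-control sampling (Goldstein and Langholz, 1992) and for kernel statistics (Wei, Jalali and Sutherland, 2026). Nonuniform subsampling can reduce the variance (Fithian and Hastie, 2014; Wang, Zhang and Wang, 2021), but it inspects the features of the controls that it discards.

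Consider a toy example with controls from $N(\theta,1)$ and cases from $N(\theta+2.49/\sqrt{n_1},1)$. The one-sided test at level 0.05 has power 0.80 with unlimited controls and 0.73 with five controls per case. To come within 0.001 of full power, it needs about 350 controls per case. Yet for most data sets the conclusion is clear long before that. After $t$ controls per case, the full-sample statistic is known to within $t^{-1/2}$, so the decision is still in doubt with probability about $t^{-1/2}$. This suggests that the precision of $S$ controls per case can be bought for about $\int_0^S t^{-1/2}dt\asymp\sqrt S$.

Huang et al. (2025) discuss how to select $s$ and ask what other sampling methods can achieve. We answer this question when the cost is the expected number of controls read. Let $z=\Phi^{-1}(1-\alpha)$, and let $\Phi(\mu-z)$ be the limiting full-sample power at a local alternative $\mu>0$. Suppose that a design may read $s$ controls per case on average at the local parameter $\mu'$. In a regular one-parameter family, as $n_1\to\infty$ and then $s\to\infty$, the smallest possible loss of power is asymptotic to

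$$
\frac{\kappa\,\mu\,\phi(z-\mu)\,\phi(z-\mu')^2}{s^2},
\qquad\text{compared with}\qquad
\frac{\mu\,\phi(z-\mu)}{2s}\ \text{ for BIT}.
$$

Here $\kappa$ is a universal constant. One family of designs is optimal for all $\mu$ and $\mu'$ at once, and its level is guaranteed for every null distribution. We also determine the optimal order for each number of batches. Two batches already give $s^{-3/2}$.

Several ingredients come from earlier work. The constant $\kappa$ arises from the problem of deciding the sign of a Brownian drift, whose scaling and boundaries were studied by Chernoff (1961), Bather (1962) and Lai (1988). Stopping once the final decision is predictable is stochastic curtailment (Lan, Simon and Halperin, 1982). Our calibration combines error spending (Lan and DeMets, 1983) with permutations, as Mehta et al. (1994) did for clinical trials. Related savings are known for Monte Carlo p-values (Besag and Clifford, 1991; Gandy, 2009; Zhang, Zou and Tse, 2019) and for subsampled Metropolis steps (Korattikara, Chen and Welling, 2014). Exponents of the form $2-2^{1-R}$ occur in batched bandits (Perchet et al., 2016).

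Sequential case-control methods such as those of Pasternack and Shore (1980) accrue cases as well as controls. Here the cases are fixed, so information stays bounded while cost diverges. This is why stopping early changes an exponent. To our knowledge, the resulting law, its optimality over all designs and its attainment with a guaranteed level are new.

Section 2 presents the test and its properties, and Section 3 concludes. All proofs are in the appendices.

## 2. SEQUENTIAL BOOSTED INDEPENDENCE TEST FOR RARE EVENTS

### 2.1. Notations and Background

We observe $n_1$ i.i.d. cases and have access to an independent sequence of $n_0$ i.i.d. controls with law $F$. The null hypothesis is that the cases also have law $F$. We fix $\alpha\in(0,1)$, and in all limits $n_1\to\infty$ and $n_0/n_1\to\infty$.

A *design* sees all cases, reads the controls one at a time, stops after $N$ of them, and accepts or rejects. It may use any function of the observations read so far, and it may randomize. Its *cost* is $\mathrm EN/n_1$. A control counts as read once its features have been inspected, even if it is then discarded.

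Let $Z_{n,t}$ be a standardized statistic computed from the cases and the first $\lceil tn_1\rceil$ controls. Its scale may be estimated from a separate pilot of at most $n_1$ controls, which is held fixed in all permutations. The pilot adds at most one to the cost and is absorbed in the error terms below. Let $B$ be a standard Brownian motion.

**Condition G** (drift $\mu$, clock $r$). For all $0<t_1<\dots<t_k$:

1. $(Z_{n,t_j})_{j\le k}$ converges in distribution to $(Z+B_{r(t_j)}/r(t_j))_{j\le k}$, where $Z\sim N(\mu,1)$ is independent of $B$.
2. Its permutation distribution, over all orderings of the $n_1+\lceil t_kn_1\rceil$ observations involved, converges weakly in probability to the same law with $\mu=0$.

The variable $Z$ plays the role of the full-sample statistic, so the benchmark power is $\Phi(\mu-z)$. The next result covers the two kinds of statistics whose power is analyzed by Huang et al. (2025).

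**Proposition 1.** (Statistics satisfying Condition G) *Let $\hat\sigma$ be a pilot estimator with $\hat\sigma/\sigma\to1$ in probability, where $\sigma$ is defined below.*

*(1) First order. Suppose that under $F$, for each $t$, the statistic $T_{n,t}$ equals the case mean of $g$ minus the control mean of $g$, up to $o_p(n_1^{-1/2})$. Assume $\int g\,dF=0$ and $0<\sigma^2=\int g^2dF<\infty$. Let $\{F_\theta\}$ be differentiable in quadratic mean at $F_0=F$, with score $\dot\ell$. Let the controls have parameter $\eta/\sqrt{n_1}$ and the cases $(\eta+h)/\sqrt{n_1}$. Then $\sqrt{n_1}T_{n,t}/\hat\sigma$ satisfies Condition G with*
$$\mu=\frac h\sigma\int g\dot\ell\,dF,\qquad r(t)=t.$$

*(2) Second order. Let $F$ and a symmetric kernel $k$ depend on $n_1$. Let $U_{n,t}$ be the average of $k$ over distinct pairs of cases, plus its average over distinct pairs of controls, minus twice its average over mixed pairs. Let $\tilde k$ be $k$ doubly centered under $F$, and assume that its integral operator $\Gamma$ on $L^2(F)$ is positive semidefinite. Put $\sigma^2=2\mathrm E\tilde k^2>0$ and assume*
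$$\{\operatorname{tr}\Gamma^4+n_1^{-1}\mathrm E\tilde k^4\}/\sigma^4\to0.\tag{2.1}$$
*Let the cases have density $1+f$ with respect to $F$, where $\|f\|_\infty\to0$ and $n_1\langle f,\Gamma f\rangle/\sigma\to\mu$. Then $n_1U_{n,t}/\hat\sigma$ satisfies Condition G with drift $\mu$ and $r(t)=t^2/(2t+1)$.*

Part (1) includes the rescaled Pearson statistic under a finite variance and the rescaled Kendall statistic for continuous $F$. Part (2) applies to the rescaled distance and projection covariances, and (2.1) is the high-dimensional condition of Huang et al. (2025).

From now on, $r$ is one of these two clocks. Put $\gamma=1$ for the first and $\gamma=2$ for the second, so that $0\le r^{-1}(u)-\gamma u\le1/2$. With a fixed number $S$ of controls per case, the limiting power is

$$
\Phi\Big(\frac{\mu}{\sqrt{1+1/r(S)}}-z\Big)=\Phi(\mu-z)-\frac{\gamma\mu\phi(z-\mu)}{2S}+O(S^{-2}).\tag{2.2}
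$$

### 2.2. Sequential Test and Its Power

Under $\mathsf P_x$, let $Y_u=xu+B_u$. A *rule* is a finite stopping time $\tau$ for $Y$, together with a decision $D\in\{0,1\}$ made at time $\tau$. Randomization is allowed. Write $\varepsilon(x)=\mathsf P_x(D\ne1\{x>0\})$ and define

$$
L=\int|x|\varepsilon(x)\,dx,\qquad
K=\inf_{\text{rules}}\Big\{L+\int\mathsf E_x\tau\,dx\Big\},\qquad
\kappa=\frac{4K^3}{27}.\tag{2.3}
$$

Thus $K$ is the value of Chernoff's problem under a flat prior. Lemma 1 in Appendix A shows that $0<K<\infty$.

A rule is *symmetric* if replacing $Y$ by $-Y$ almost surely preserves $\tau$ and reverses $D$. It is *simple* if $\tau$ takes finitely many values $0<u_1<\dots<u_J$, and each event $\{\tau=u_j,D=d\}$ is determined by $(Y_{u_1},\dots,Y_{u_j})$ through a set with Lebesgue-null boundary. A simple symmetric rule with $L<\infty$ yields a design in three steps.

**Step 1. (Centering)** Apply the rule to $Y_u=u(Z-c)+B_u$ with $Z\sim N(0,1)$. Choose $c$ so that $\mathrm P(D=1)=\alpha$, and put $\alpha_j=\mathrm P(\tau=u_j,D=1)$. These numbers do not depend on the data.

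**Step 2. (Reading)** Put $t_j=r^{-1}(u_j)$. Run the rule with $u_j(Z_{n,t_j}-c)$ in place of $Y_{u_j}$, reading controls only as needed. Let $E_j$ be the event that it stops at look $j$ with $D=1$.

**Step 3. (Permutation check)** If $E_j$ occurs, consider all orderings of the observations read, treating the first $n_1$ as cases. Let $p_j$ be the fraction for which $E_j$ occurs and $Z_{n,t_j}$ is at least its observed value. Reject if $p_j\le\alpha_j$. In all other situations, accept.

**Theorem 1.** (The level and the limit of the design) *For every statistic, every $F$, and all sample sizes for which the last look is available, the design has level at most $\alpha$. Under Condition G, its rejection probability converges to $\mathrm P(D=1)$ and its cost, apart from the pilot, converges to $\mathrm Er^{-1}(\tau)$. Both limits are computed for $Y_u=u(Z-c)+B_u$ with $Z\sim N(\mu,1)$.*

We now specify the rule. Fix $a\ge1$, let $u_j=(1+1/a)^{j-1}$, and let $J$ be the first index with $u_J\ge a^3$. With $\xi\sim N(0,1)$, define $V_J(y)=|y|/2$ and

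$$
V_j(y)=\max\Big\{\frac{|y|}2,\ \mathrm EV_{j+1}\big(y+\xi\sqrt{u_j^{-1}-u_{j+1}^{-1}}\big)-\frac{u_{j+1}-u_j}{a^3}\Big\}.\tag{2.4}
$$

Put $b_j=\inf\{y\ge0:V_j(y)=y/2\}$. The rule stops at the first $j$ with $|Y_{u_j}|/u_j\ge b_j$ and decides by the sign of $Y_{u_j}$. In terms of the data, we keep reading while $|Z_{n,t_j}-c|<b_j$. We call the resulting design the sequential boosted independence test (SBIT).

**Theorem 2.** (The power and cost of SBIT) *Under Condition G, let $\beta_a(\mu)$ and $s_a(\mu)$ be the limiting power and cost of SBIT as $n_1\to\infty$. As $a\to\infty$, uniformly in $\mu$,*

$$
\Phi(\mu-z)-\beta_a(\mu)=\frac1{a^2}\Big\{\frac K3\mu\phi(z-\mu)+o(1)\Big\},\qquad
s_a(\mu)=\gamma a\Big\{\frac{2K}3\phi(z-\mu)+o(1)\Big\}.
$$

The power loss has the same shape in $\mu$ as in (2.2). Taking $a^2=2KS/(3\gamma)$ therefore reproduces the power of BIT with $S$ controls per case, up to $o(1/S)$, at every $\mu$. The cost is only $\{\phi(z-\mu)+o(1)\}\sqrt{2\kappa\gamma S}$. Under the null hypothesis the leading factor is $\phi(z)$, which is small at stringent levels.

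**Remark 1. (Two-sided tests)** Run SBIT at level $\alpha/2$ on $Z_{n,t}$ and on $-Z_{n,t}$, and reject if either rejects. The level is at most $\alpha$, and the cost is at most the sum of the two costs. In the limit, both reject only if one rule errs at some $|x|\ge c$. By Lemma 2, this has probability $o(a^{-2})$. Hence the loss remains $O(a^{-2})$ at cost $O(a)$.

### 2.3. Optimality among All Designs

Let $\{F_\theta\}$ be a family on a standard Borel space, indexed by an open interval containing zero. Assume that it is differentiable in quadratic mean at zero, with Fisher information one. Examples are the normal location family and, after rescaling $\theta$, the mixtures $(1-\theta)F+\theta G$ with $G\ne F$ and $dG/dF$ bounded.

Write $\mathrm P_{\eta,\mu}$ for the law under which the controls have parameter $\eta/\sqrt{n_1}$ and the cases have parameter $(\eta+\mu)/\sqrt{n_1}$. Fix $\mu>0$ and $\mu'\in\mathbb R$. We consider any sequence of designs such that, for every $\eta\in\mathbb R$,

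$$
\limsup\mathrm P_{\eta,0}(\text{reject})\le\alpha,\qquad
\limsup\mathrm E_{\eta,\mu'}N/n_1\le s,\qquad
\liminf\mathrm P_{\eta,\mu}(\text{reject})\ge\beta.\tag{2.5}
$$

Let $\beta^*(s)$ be the supremum of the values $\beta$ for which such a sequence exists.

**Theorem 3.** (The optimal power for a given cost) *As $s\to\infty$,*

$$
s^2\{\Phi(\mu-z)-\beta^*(s)\}\to\kappa\,\mu\,\phi(z-\mu)\,\phi(z-\mu')^2 .
$$

*The limit is attained by SBIT applied to the difference of the mean scores.*

The competing designs may know the family, need only be asymptotically valid within it, and may be tuned to $\mu$ and $\mu'$. SBIT is valid for every null distribution, and its boundaries depend only on $a$.

### 2.4. Reading the Controls in Batches

A design has *$R$ batches* if there are $N_1\le\dots\le N_R=N$ such that $N_1$ is chosen from the cases, and $N_{k+1}$ is chosen from the cases and the first $N_k$ controls. Any pilot belongs to the first batch. Put $\nu_R=2-2^{1-R}$.

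**Theorem 4.** (The optimal order with $R$ batches) *Fix $R\ge1$.*

*(1) For all sufficiently large $s$, there is a design with $R$ batches and finite-sample level at most $\alpha$ that has the following property. Under Condition G, for every $\mu$, its limiting cost is at most $s$ and its limiting power is at least $\Phi(\mu-z)-Cs^{-\nu_R}$. Here $C$ depends only on $\alpha$ and $R$.*

*(2) If designs with $R$ batches satisfy (2.5) with $s\ge1$, then $\beta\le\Phi(\mu-z)-C's^{-\nu_R}$, where $C'>0$ depends only on $\alpha,R,\mu,\mu'$.*

One batch gives the classical order $1/s$, even when its size depends on the cases. Two and three batches give $s^{-3/2}$ and $s^{-7/4}$. The bounds contain no logarithmic factor.

### 2.5. Arbitrary Statistics of the Cases

The improvement does not require a normal limit. Let $T$ be any real statistic of $n_1$ observations. Split the controls into blocks of size $n_1$, and break ties between values of $T$ with independent uniform variables. Let $p$ be the conditional probability, given the cases and their tie-breaker, that $T$ on a control block exceeds $T$ on the cases. This ideal p-value is uniform under the null hypothesis. With unlimited controls, one would reject when $p\le\alpha$.

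**Theorem 5.** (A finite-sample bound) *Let $a=2^J$ with $J\ge1$, let $n_1\ge1$, and let $n_0\ge a^2n_1$. There is a design, depending only on $T$, $\alpha$ and $a$, whose size is exactly $\alpha$ for every $F$, with the following property. Suppose that $p$ has a density $q$ on $[\alpha-\rho,\alpha+\rho]\subset[0,1]$, where $\rho>0$, and that $q\le A$ and $|q(u)-q(\alpha)|\le A|u-\alpha|$ there. Then*

$$
\mathrm EN/n_1\le Ca,\qquad \mathrm P(\text{reject})\ge\mathrm P(p\le\alpha)-Ca^{-2},
$$

*where $C$ depends only on $\alpha,\rho,A$.*

The theorem also applies to Monte Carlo tests, with simulated data sets in place of control blocks. For a fixed number of simulations, the loss is typically of the order of its reciprocal (Hall and Titterington, 1989).

## 3. CONCLUDING REMARKS

The familiar loss of order $1/s$ comes from fixing the number of controls before reading them. Under the conditions above, sequential reading reduces it to order $1/s^2$, and in regular families we have identified the optimal constant. The saving is in expectation, and a small fraction of data sets require many more than $s$ controls per case. Our results describe large $s$, and we have not evaluated the gain for small $s$ numerically.

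Three questions remain. First, Theorems 2–4 do not cover second-order statistics in fixed dimension, whose limits are weighted chi-squares. Second, we have not proved that the constant for second-order statistics is optimal among all designs. Third, cheap side information on unread controls lies outside our model and may allow further savings.

## Appendix A. Useful Lemmas

Let $\mathcal F_u$ contain the randomization and the path of $Y$ up to time $u$. On $\mathcal F_u$, the likelihood ratio of $\mathsf P_x$ to $\mathsf P_0$ is $\exp(xY_u-x^2u/2)$. The Cauchy–Schwarz inequality gives

$$
\mathsf P_x(E)\ge\mathsf P_0(E)^2e^{-x^2u},\qquad E\in\mathcal F_u.\tag{A.1}
$$

Deciding by the sign of $Y_u$ at a fixed time $u$ has $L=\int|x|\Phi(-|x|\sqrt u)\,dx=1/(2u)$.

Define $K_M$ as $K$ in (2.3), with both integrals restricted to $[-M,M]$. Then $K_M$ is nondecreasing and $K_M\le\min(K,M^2)$.

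To *rescale* a rule by $\rho>0$, apply it to $Y_{\rho^2u}/\rho$. The new error probability is $\varepsilon(\rho x)$ and the new expected time is $\rho^2\mathsf E_{\rho x}\tau$. Hence every rule satisfies

$$
K_M\le\rho^{-2}\int_{|x|\le\rho M}|x|\varepsilon(x)\,dx+\rho\int_{|x|\le\rho M}\mathsf E_x\tau\,dx.\tag{A.2}
$$

**Lemma 1.** *We have $0<K<\infty$, and $K_M\to K$ as $M\to\infty$.*

*Proof.* One of the events $\{\tau>1\}$, $\{\tau\le1,D=0\}$ and $\{\tau\le1,D=1\}$ has $\mathsf P_0$-probability at least $1/3$. By (A.1), $K_1\ge1/(18e)$.

For the other assertions, we extend a rule $\delta$ that performs well on $[-M,M]$ to the whole line. Fix $v_0\in(0,1)$ and $H>0$. Put $v_j=4^{-j}v_0$ and $z_j=2\sqrt{\log(1/v_j)}$.

In a screening phase, stop at the earliest time $v_j$ with $|Y_{v_j}|>z_j\sqrt{v_j}$ and decide by the sign. By the Borel–Cantelli lemma, only finitely many $j$ qualify. If none does, run $\delta$ on the increments after $v_0$. If it has not stopped after a further time $H$, stop and decide by the sign of the increment.

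A wrong decision at $v_j$ has probability at most $\exp(-z_j^2/2-x^2v_j/2)$. Screening errors thus contribute at most $\sum_j2v_j\le3v_0$ to $L$. Since $\int\mathsf P_x(|Y_v|\le b\sqrt v)\,dx=2b/\sqrt v$, the integrated screening time is at most

$$
\sum_{j\ge0}v_j\,\frac{2z_{j+1}}{\sqrt{v_{j+1}}}=4\sum_{j\ge0}\sqrt{v_j}\,z_{j+1}.
$$

Both bounds vanish as $v_0\to0$.

On $[-M,M]$, the second phase contributes at most the risk of $\delta$ on that interval plus $1/(2H)$. Elsewhere it contributes at most

$$
\int_{|x|>M}(|x|+H)\,\Phi(z_0-|x|\sqrt{v_0})\,dx,
$$

which vanishes as $M\to\infty$ and does not depend on $\delta$. So for each $\zeta>0$, we can choose $v_0$, $H$ and then $M$ such that $K\le K_M+\zeta$. ∎

**Lemma 2.** *For the rule defined by (2.4), put $L_a=a^2L$ and $C_a=a^{-1}\int\mathsf E_x(\tau-1)\,dx$. Then $L_a\to K/3$ and $C_a\to2K/3$. For each $M$, the contribution of $\{|x|>M/a\}$ to $L_a+C_a$ has limit superior at most $K-K_M$.*

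*Proof.* Step 1. (Optimality on the grid) Put $y_j=Y_{u_j}/u_j$. Under the measure $\int\mathsf P_x\,dx$, conditionally on $\mathcal F_{u_j}$, we have $x\sim N(y_j,1/u_j)$ and $y_{j+1}\sim N(y_j,u_j^{-1}-u_{j+1}^{-1})$. The best decision at $u_j$ is the sign of $y_j$, and its conditional loss is $\{\mathrm E(|x|\mid\mathcal F_{u_j})-|y_j|\}/2$.

The first term is a martingale. Minimizing the loss plus $a^{-3}(\tau-1)$ therefore amounts to maximizing the conditional expectation of $|Y_\tau|/(2\tau)-a^{-3}(\tau-1)$ given $\mathcal F_{u_1}$. Recursion (2.4) is the backward induction for this problem.

By induction, $V_j$ is even and $1/2$-Lipschitz. Hence $V_j(y)-y/2$ is nonincreasing for $y\ge0$, and the stopping set is $\{|y|\ge b_j\}$. Thus our rule minimizes $L_a+C_a$ among all rules that stop on the grid.

Step 2. (Upper bound) Take a rule with risk at most $K+\zeta$ in (2.3), and rescale it by $a$. Round its stopping time $\tau$ up to the grid. If $\tau>u_J$, stop at $u_J$ and decide by the sign. The new time $\tau'$ satisfies $\tau'-1\le(1+1/a)\tau$, and $L$ increases by at most $1/(2a^3)$. By Step 1, $\limsup(L_a+C_a)\le K$.

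Step 3. (Localization) Let $L_a[m]$ and $C_a[m]$ be the contributions of $\{|x|\le m/a\}$. For $b>0$, (A.2) with $\rho=b/a$ gives

$$
K_M\le b^{-2}L_a[Mb]+b\,C_a[Mb]+2Mb^2/a^2.
$$

Taking $b=1$ and using Step 2 proves the last assertion. By Lemma 1, every limit point $(L_*,C_*)$ satisfies $b^{-2}L_*+bC_*\ge K$ for all $b>0$, with equality at $b=1$. Differentiating at $b=1$ gives $C_*=2L_*=2K/3$. ∎

For any rule, let $\pi_c(\mu)=\mathrm P(D=1)$ when $Y_u=u(Z-c)+B_u$ and $Z\sim N(\mu,1)$. With $d(x)=\mathsf P_x(D=1)-1\{x>0\}$, conditioning on $Z$ gives

$$
\pi_c(\mu)=\Phi(\mu-c)+\int\phi(c-\mu+x)\,d(x)\,dx.\tag{A.3}
$$

**Lemma 3.** *For a symmetric rule with $L<\infty$, there is $c$ with $\pi_c(0)=\alpha$. For any such $c$, we have $|\pi_c(\mu)-\Phi(\mu-z)|\le C_\alpha L$ for all $\mu$. If $L$ is sufficiently small, then also $|c-z|\le C_\alpha L$.*

*Proof.* The function $d$ is integrable and odd, and $\int x\,d(x)\,dx=-L$. By (A.3), $\pi_c(0)$ is continuous in $c$, with limits one and zero at $-\infty$ and $\infty$. So $c$ exists.

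Since $d$ is odd, we may subtract $\phi(c-\mu)$ from $\phi(c-\mu+x)$ in (A.3). This gives $|\pi_c(\mu)-\Phi(\mu-c)|\le\|\phi'\|_\infty L$. Taking $\mu=0$ bounds $|c-z|$ for small $L$, and the bound on the power follows. For $L$ bounded away from zero, that bound is trivial. ∎

The next lemma is a limit-of-experiments argument. See Hirano and Porter (2023) for general results of this kind.

**Lemma 4.** *Suppose that (2.5) holds. For every $\zeta>0$, there is a rule such that, with $c=z$,*

$$
\pi_z(0)\le\alpha+\zeta,\qquad\pi_z(\mu)\ge\beta-\zeta,\qquad\int\phi(z-\mu'+x)\,\mathsf E_x\tau\,dx\le s+\zeta.
$$

*If the designs have $R$ batches, there are stopping times $0=\tau_0\le\dots\le\tau_R=\tau$ such that each $\tau_{k+1}$ is $\mathcal F_{\tau_k}$-measurable.*

*Proof.* Step 1. (Simulating a block) Fix $\epsilon>0$ and consider $m=\lceil\epsilon n_1\rceil$ observations. By local asymptotic normality (van der Vaart, 1998, Theorem 7.2), their log likelihood ratio at $v/\sqrt{n_1}$ is $vS_n-v^2\epsilon/2+o_p(1)$ under $F_0$. Here $S_n$ does not depend on $v$ and converges in distribution to $N(0,\epsilon)$.

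Couple the block with $W\sim N(0,\epsilon)$ so that $S_n-W\to0$ in probability. Use the conditional law of the block given $W$ as a simulator. With input from $N(v\epsilon,\epsilon)$, its output has density $\mathrm E\{\exp(vW-v^2\epsilon/2)\mid\text{block}\}$ relative to $F_0^m$.

The exponential differs from the true likelihood ratio by $o_p(1)$. It has a fixed law with mean one, while the likelihood ratio is nonnegative with mean at most one. Their difference therefore tends to zero in $L^1$. So the simulator is accurate in total variation for each fixed $v$. The same construction with $\epsilon=1$ simulates the cases.

Step 2. (Simulating the design) Let $H$ be a multiple of $\epsilon$. Under parameters $(\eta,\mu)$, observe $V\sim N(\eta+\mu,1)$ and, independently, $W_u=\eta u-B_u$. Simulate the cases from $V$, and each of $H/\epsilon$ control blocks from its own increment of $W$. Run the design and stop at the end of the block in which it stops. If it needs more blocks, stop at $H$ and accept; call this event $E$. Rounding the end of each batch in the same way preserves the batch structure.

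For each $\eta$, the limiting level is at most $\alpha$, and the limiting expected time at $\mu'$ is at most $s+\epsilon$. By Markov's inequality, $\limsup\mathrm P(E)\le s/H$ at $\mu'$. Cauchy–Schwarz applied to the law of $V$ then shows that the limiting power at $\mu$ is at least $\beta-e^{(\mu-\mu')^2/2}\sqrt{s/H}$. By Fatou's lemma, these three bounds persist when $\eta$ is uniform on $[-M,M]$.

Step 3. (Removing $\eta$) Put $Z=V-\eta$ and
$$Y_u=u(V-z)-W_u=u(Z-z)+B_u.$$
The procedure is a function of $V$, $Y$ and its randomization. Given $(Z,B)$, the variable $V$ is uniform on $[Z-M,Z+M]$. Replace it by an independent uniform variable on $[-M,M]$. This yields a rule, and changes probabilities by at most $\mathrm E|Z|/(2M)$ and the expected time by at most $H\,\mathrm E|Z|/(2M)$. Choose $\epsilon$ small, and then $H$, $M$ and $n_1$ large, in this order. ∎

## Appendix B. Detailed Discussion for Examples of RIT

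We prove Proposition 1. By Slutsky's theorem, we may replace $\hat\sigma$ by $\sigma$.

Let $w^{(j)}$ have entries $1/n_1$ on the cases, $-1/\lceil t_jn_1\rceil$ on the first $\lceil t_jn_1\rceil$ controls, and zero elsewhere. Its entries sum to zero, and

$$
n_1\langle w^{(j)},w^{(l)}\rangle\to1+1/\max(t_j,t_l).\tag{B.1}
$$

If one of the two vectors is permuted uniformly at random, the left side has mean zero and variance $O(1/n_1)$.

For the second part of Condition G, we use the criterion of Hoeffding (1952). It suffices to show that the statistics computed after two independent uniform permutations converge to two independent copies of the null limit. Indeed, the permutation mean of each bounded continuous function then has the correct limiting expectation and vanishing variance.

**1. First order.** Under $F$, each statistic equals $\sqrt{n_1}\sum_iw_i^{(j)}g(X_i)/\sigma+o_p(1)$, with or without permutation. Conditionally on the permutations, the Lindeberg theorem and (B.1) give both required limits. The alternatives are contiguous, because only $O(n_1)$ observations are involved. So the convergence of the permutation distribution persists. Le Cam's third lemma gives the drift, and $\eta$ cancels because the weights sum to zero.

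**2. Second order.** Each statistic has the form $\sum_{i\ne l}A_{il}k(X_i,X_l)$, where $A_{il}=w_iw_l\{1+O(1/n_1)\}$. The rows of $A$ sum to zero, so we may replace $k$ by $\tilde k$.

Condition on the permutations and take a linear combination of these statistics. It has symmetric weights $a_{il}=O(n_1^{-2})$ on $O(n_1)$ indices. Let $y_i$ indicate the true cases. We treat the three parts of its Hoeffding decomposition.

The mean is $\langle f,\Gamma f\rangle\sum_{i\ne l}a_{il}y_iy_l$. For an unpermuted statistic, the last sum equals one. For a permuted one, it equals $(\sum_iw_iy_i)^2+O(1/n_1)=o_p(1)$.

The linear part has variance $O(\|\Gamma f\|^2/n_1)$. Since $\Gamma$ is positive semidefinite, (2.1) gives
$$\|\Gamma f\|^2\le(\operatorname{tr}\Gamma^4)^{1/4}\langle f,\Gamma f\rangle=o(\sigma^2/n_1).$$
So this part is $o_p(\sigma/n_1)$.

The degenerate part is $\sum_{i<l}W_{il}$. Because $\|f\|_\infty\to0$ and $\|\Gamma f\|=o(\sigma)$, its variance is $\{1+o(1)\}\sigma^2\sum_{i\ne l}a_{il}^2$.

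Proposition 3.2 of de Jong (1987) states that such a sum is asymptotically normal if three quantities are of smaller order than its squared variance. They are the sums over distinct indices of $\mathrm EW_{il}^4$, of $\mathrm EW_{il}^2W_{im}^2$, and of $\mathrm EW_{il}W_{lm}W_{mo}W_{oi}$.

By Jensen's and the Cauchy–Schwarz inequalities, the first two are $O(n_1^{-5}\mathrm E\tilde k^4)$. The third is $O(n_1^{-4}\operatorname{tr}\Gamma^4)$, by Hölder's inequality for traces, because each centered kernel represents $\Gamma$ composed with uniformly bounded operators. All three are $o(\sigma^4/n_1^4)$ by (2.1). Combinations with vanishing limiting variance are handled by Chebyshev's inequality.

After standardization, the limiting covariances are the squares of those in (B.1), and they vanish between independent permutations. Since $(1+1/t)^2=1+1/r(t)$, Condition G follows. ∎

## Appendix C. Proof of Theorems

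### C.1. Proof of Theorem 1

Consider the statistic that equals $Z_{n,t_j}$ on $E_j$ and $-\infty$ elsewhere. It depends only on the pilot and the first $n_1+\lceil t_jn_1\rceil$ observations. Under the null hypothesis, the latter are exchangeable given the pilot. On $E_j$, its permutation p-value is $p_j$, so $\mathrm P(E_j,p_j\le\alpha_j)\le\alpha_j$. Summing over $j$ proves the level.

The rule is simple, so Condition G gives convergence of the probabilities of its outcomes and of its cost. It remains to show that $\mathrm P(E_j,p_j>\alpha_j)\to0$.

In the Gaussian limit, write $Z_j=Z+B_{u_j}/u_j$, and let $H_j(v)$ be the probability of $E_j\cap\{Z_j\ge v\}$ when $\mu=0$. This function is continuous and nonincreasing, with $H_j(-\infty)=\alpha_j$. Its permutation counterpart converges to it uniformly in probability. Hence $p_j=H_j(Z_{n,t_j})+o_p(1)$ on $E_j$.

In the limit, $H_j(Z_j)<\alpha_j$ almost surely on $E_j$ when $\mu=0$. The same holds for every $\mu$, by equivalence of the Gaussian laws. The portmanteau theorem completes the proof. ∎

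### C.2. Proof of Theorem 2

The rule is simple and symmetric. By Lemma 2, $L=\{K/3+o(1)\}a^{-2}$.

Expand $\phi(c-\mu+x)$ to first order in (A.3). The region $|x|\le M/a$ contributes a remainder of $O(ML/a)$. The rest contributes at most $a^{-2}\{O(K-K_M)+o(1)\}$. Letting $a\to\infty$ and then $M\to\infty$, we obtain

$$
\pi_c(\mu)=\Phi(\mu-c)+(c-\mu)\phi(c-\mu)L+o(a^{-2}),
$$

uniformly in $c$ and $\mu$. By Lemma 3, $c=z+O(L)$. Setting $\mu=0$ then gives $c=z+zL+o(a^{-2})$. Substituting,

$$
\pi_c(\mu)=\Phi(\mu-z)-\mu\phi(z-\mu)L+o(a^{-2}).
$$

The same splitting of the integral gives, uniformly in $\mu$,

$$
\mathrm E\tau=1+\int\phi(c-\mu+x)\,\mathsf E_x(\tau-1)\,dx=a\{\phi(z-\mu)C_a+o(1)\}.
$$

Now apply Theorem 1, Lemma 2 and $r^{-1}(u)=\gamma u+O(1)$. ∎

### C.3. Proof of Theorem 3

Put $a=3s/\{2K\phi(z-\mu')\}$.

Step 1. (Attainment) By Proposition 1, the difference of the mean scores satisfies Condition G with drift $\mu$ for every $\eta$. Fix $\zeta\in(0,1)$. For large $s$, Theorem 2 shows that SBIT with parameter $(1-\zeta)a$ has limiting cost at most $s$ at $\mu'$. Its loss at $\mu$ is asymptotic to

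$$
\frac{K\mu\phi(z-\mu)}{3(1-\zeta)^2a^2}=\frac{\kappa\mu\phi(z-\mu)\phi(z-\mu')^2}{(1-\zeta)^2s^2}.
$$

Let $\zeta\to0$.

Step 2. (Lower bound) Put $\Lambda=\phi(z-\mu)/\phi(z)$, so that $\phi(z-\mu+x)=\Lambda\phi(z+x)e^{\mu x}$. Define
$$\omega(x)=\Lambda\phi(z+x)\,\frac{e^{\mu x}-1}{x}.$$
This function is positive and continuous, with $\omega(0)=\mu\phi(z-\mu)$. Since $d(x)=-\operatorname{sgn}(x)\varepsilon(x)$, equation (A.3) gives, for every rule,

$$
\int\omega(x)|x|\varepsilon(x)\,dx=\Phi(\mu-z)-\pi_z(\mu)-\Lambda\{\alpha-\pi_z(0)\}.
$$

Put $\Delta=\Phi(\mu-z)-\beta$. The rule of Lemma 4 therefore satisfies

$$
\int\omega(x)|x|\varepsilon(x)\,dx\le\Delta+(1+\Lambda)\zeta,\qquad
\int\phi(z-\mu'+x)\,\mathsf E_x\tau\,dx\le s+\zeta.\tag{C.1}
$$

Apply (A.2) with $\rho=1/a$ and let $\zeta\to0$. We get

$$
K_M\le\frac{a^2\Delta}{\min_{|x|\le M/a}\omega(x)}+\frac{s}{a\min_{|x|\le M/a}\phi(z-\mu'+x)}.
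$$

As $s\to\infty$, the last term tends to $2K/3$. Hence
$$\liminf_{s\to\infty}a^2\{\Phi(\mu-z)-\beta^*(s)\}\ge\omega(0)(K_M-2K/3).$$
By Lemma 1, the right side tends to $\omega(0)K/3$ as $M\to\infty$. This matches Step 1. ∎

### C.4. Proof of Theorem 4

Step 1. (Construction) For $a\ge1$, put $H_k=a^{\nu_k}$, so that $H_1=a$ and $H_{k+1}=a\sqrt{H_k}$. Let batch $k$ have length $\lceil m_k\rceil$, where

$$
m_k=H_k\exp\Big(-\frac14\sum_{j<k}\xi_j^2\Big)
$$

and $\xi_j$ is the increment of $Y$ over batch $j$, divided by the square root of its length. Let $\tau_k$ be the end of batch $k$. Stop at $\tau=\tau_R$ and decide by the sign of $Y_\tau$. This rule is simple and symmetric. Under $\mathsf P_0$, the $\xi_j$ are independent standard normal variables.

Step 2. (Loss) A wrong decision at $x$ requires $xY_\tau\le0$. A change of measure gives

$$
L\le\mathsf E_0\int_0^\infty xe^{-x^2\tau/2}dx=\mathsf E_0\tau^{-1}\le\mathsf E_0m_R^{-1}=2^{(R-1)/2}/H_R.
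$$

By Lemma 3 and Theorem 1, the limiting power loss is $O(a^{-\nu_R})$, uniformly in $\mu$.

Step 3. (Cost) Fix $1\le k<R$ and write $Q=\sum_{j\le k}\xi_j^2$. By Cauchy–Schwarz, $Y_{\tau_k}^2/\tau_k\le Q$. Also $\tau_k\ge m_k\ge H_ke^{-Q/4}$. Since $m_{k+1}$ is known at time $\tau_k$,

$$
\int\mathsf E_xm_{k+1}\,dx
=\mathsf E_0\Big\{m_{k+1}\sqrt{2\pi/\tau_k}\;e^{Y_{\tau_k}^2/(2\tau_k)}\Big\}
\le\sqrt{2\pi}\,a\,\mathsf E_0e^{3Q/8}=\sqrt{2\pi}\,2^ka.
$$

The density of $Z-c$ is at most $(2\pi)^{-1/2}$, so $\mathrm E\tau\le R+2^Ra$ for every $\mu$. Taking $a=s/2^{R+2}$ proves part (1).

Step 4. (Lower bound) Take the rule of Lemma 4 with $\zeta\le1$. Let $c_1$ and $c_2$ be the minima of $\phi(z-\mu'+x)$ and $\omega(x)$ over $|x|\le1$. Put $A=4R^2e/c_1$, and now define $H_0=1$ and $H_{k+1}=As\sqrt{H_k}$.

For $0\le k<R$, the event $G_k=\{\tau_k\le H_k,\ \tau_{k+1}>H_{k+1}\}$ belongs to $\mathcal F_{H_k}$. Apply (A.1) on $|x|\le H_k^{-1/2}$. The second inequality of (C.1) gives

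$$
2s\ge2c_1H_k^{-1/2}H_{k+1}\,\mathsf P_0(G_k)^2/e.
$$

Hence $\mathsf P_0(G_k)\le1/(2R)$, and so $\mathsf P_0(\tau\le H_R)\ge1/2$.

One of the two decisions is therefore made by time $H_R$ with $\mathsf P_0$-probability at least $1/4$. By (A.1), $\varepsilon(x)\ge1/(16e)$ on one half of the interval $|x|\le H_R^{-1/2}$. The first inequality of (C.1), with $\zeta\to0$, yields $\Delta\ge c_2/(32eH_R)$. Since $H_R=(As)^{\nu_R}$, part (2) follows. ∎

### C.5. Proof of Theorem 5

Given $p$, the comparisons of the control blocks with the cases are independent Bernoulli($p$) variables. Let $\hat p_j$ be the mean of the first $4^j$ of them, and put $b_j=2^{1-j}\sqrt{J-j}$ for $0\le j\le J$. For a threshold $c$, stop at the first $j$ with $|\hat p_j-c|\ge b_j$, and reject if $\hat p_j<c$. Let $\psi_c(p)$ be the conditional rejection probability.

Step 1. (Level) Hoeffding's inequality and $e^{-2y}\le(1+y^2)^{-1}$ for $y\ge0$ give

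$$
|\psi_c(p)-1\{p<c\}|\le\sum_{j=0}^Je^{-8(J-j)}e^{-2\cdot4^j(p-c)^2}\le\frac{2}{1+a^4(p-c)^4}.
$$

The right side integrates to less than $5/a$. Moreover, the procedure never rejects if $c<0$ and always rejects if $c>1$. So the size is at most $\alpha$ at $c=\alpha-5/a$, and at least $\alpha$ at $c=\alpha+5/a$. Randomize between these two thresholds to obtain size exactly $\alpha$. The resulting function $\psi$ satisfies

$$
|\psi(p)-1\{p\le\alpha\}|\le C/\{1+a^4(p-\alpha)^4\}.
$$

Step 2. (Power) Let $G$ be the law of $p$. Because the size is exactly $\alpha$, the loss of power equals

$$
\int_0^1(1\{u\le\alpha\}-\psi(u))\,\{dG(u)-q(\alpha)\,du\}.
$$

The region $|u-\alpha|\le\rho$ contributes at most $CA\int|x|(1+a^4x^4)^{-1}dx=O(a^{-2})$. The rest contributes at most $C(1+A)(a\rho)^{-4}$.

Step 3. (Cost) The assumptions give $G([\alpha-v,\alpha+v])\le Cv$ for all $v>0$. Continuing after look $j$ requires either $|p-\alpha|\le2b_j+10/a$ or $|\hat p_j-p|\ge|p-\alpha|/2$. By Hoeffding's inequality, its probability is at most

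$$
C(b_j+1/a)+2\,\mathrm Ee^{-4^j(p-\alpha)^2/2}\le C\,2^{-j}\sqrt{J-j},\qquad j<J.
$$

Therefore $\mathrm EN/n_1\le1+C\sum_{j<J}2^j\sqrt{J-j}\le Ca$. ∎
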